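# Incremental universality of sparse, band and heavy-tailed random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cicuta and Pernici computed the leading difference between the connected correlators of traces of powers in two Wigner ensembles, with all moments finite, which first disagree at the moment of order $2j$. We prove a comparison formula for smooth compactly supported test functions and real symmetric matrices with independent entries, or independent blocks of fixed size. The two ensembles share a mean with bounded column norms and an arbitrary covariance profile with bounded row sums. Only second moments are needed. The error is controlled by a Lindeberg parameter, with constants independent of the order of the matrix. On diluted regular graphs this gives incremental universality for sparse, band, block and complex Hermitian matrices with $2j$ finite moments, whenever the mean degree diverges, however slowly. For symmetric real entries with tail index $\alpha>2$ and matching lower moments, it also gives steps of non-integer order.

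## 1. Introduction

The semicircle law depends only on the variance of the entries of a Wigner matrix. The fourth moment appears in the covariance of two traces [2, 3] and in the first correction to the mean density [4]. Higher connected correlators, that is, joint cumulants of traces, have been studied for polynomials of Wigner matrices [5, 6] and for smooth functions of Gaussian and Haar matrices [7]. Erdős and Kolupaiev [8] treated resolvents of Wigner matrices with all moments finite, down to mesoscopic scales.

Cicuta and Pernici [1] arranged the dependence on the entry law in steps. If two Wigner ensembles first disagree at the moment of order $2j$, their correlators of $r\le j$ normalized traces differ at order $n^{2-r-j}$, with an explicit coefficient. The proof counts walks, so it concerns traces of powers and uses all moments. The corresponding formulas for spectral densities are given formally. The authors suggest that the phenomenon should extend to sparse, wide band, block and complex Hermitian matrices.

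Outside the Wigner class, covariances of resolvent traces were computed for band matrices [9] and dilute matrices [10]. For Wigner matrices with tail index $2<\alpha<4$, Benaych-Georges and Maltsev [11] proved a central limit theorem. For very general inhomogeneous matrices, Brailovskaya and van Handel [12] bounded the distance of spectral statistics from those of the Gaussian model.

This note identifies the leading difference of correlators of every order for an arbitrary variance profile, under hypothesis (H) below. It proves the extensions suggested in [1], for smooth test functions. The obstacle is that, at mean degree $D$, a trace typically fluctuates on the scale $(n/D)^{1/2}$. Concentration inequalities therefore lose powers of $n/D$, while the difference we seek has order $nD^{1-j}$. We remove this loss by a decoupling estimate which does not depend on $n$.

The results are stated in Sections 2 and 3 and compared with earlier work in Section 4. The proofs are in the appendices.

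## 2. The ensembles and their single-trace averages

We view a real symmetric matrix of order $nd$ as an $n\times n$ array of $d\times d$ blocks. Let $\Pi_a$ be the projection on the $d$ coordinates of the site $a$. An *edge* is a set $e=\{a,b\}$, with $a=b$ allowed. Put $P_e=\sum_{a\in e}\Pi_a$. Let $\mathbb V_e$ be the space of real symmetric matrices which vanish outside the blocks $(a,b)$ and $(b,a)$. Matrix norms are operator norms, and $\langle\cdot\rangle$ is the expectation.

Consider
$$H=A+\sum_eX_e,\qquad s_e=\langle\|X_e\|^2\rangle ,$$
where $A$ is deterministic and real symmetric, and the $X_e\in\mathbb V_e$ are independent and centered, with laws $\nu_e$. We assume that, for some $\sigma\ge1$ and $0<\delta\le1$, and for all $a$ and $e$,
$$\|A\Pi_a\|\le\sigma,\quad \sum_{e\ni a}s_e\le\sigma^2,\quad s_e\le\delta^2,\quad \sum_{e\ni a}\big\langle\min(\|X_e\|^2,\|X_e\|^4)\big\rangle\le\delta^2 .\tag{H}$$
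The requirement $\delta\to0$ is Lindeberg's condition, uniformly over the rows.

Two ensembles, with laws $\nu_e$ and $\nu'_e$, form a *matched pair* if both satisfy (H), they have the same $A$, and $\nu_e,\nu'_e$ have the same covariance for every $e$. The symbol $\Delta$ denotes the primed quantity minus the unprimed one. We use the distance, of Zolotarev type,
$$\zeta_k=\sum_e\sup\Big\{\Big|\int h\,d\Delta\nu_e\Big|:\ \|h\|_{C^k(\mathbb V_e)}\le1\Big\},$$
where the $C^k$ norm is the supremum of the derivatives of orders $0,\dots,k$. If the moments agree through order $k-1$, Taylor's formula gives
$$\zeta_k\le \sum_e\int\|x\|^k\,d(\nu_e+\nu_e').\tag{2.1}$$

Put $\mathcal S[B]=\sum_e\langle X_eBX_e\rangle$. For $\operatorname{Im}z>0$, let $M(z)$ be the unique solution [13] of
$$M=(A-z-\mathcal S[M])^{-1},\qquad \operatorname{Im}M>0,\tag{2.2}$$
and set $M(\bar z)=M(z)^*$. For $x\in\mathbb V_e$ and $f\in C_c^\infty(\mathbb R)$, define the *response*
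$$\varphi_z(x)=-\partial_z\log\det(1+xM(z)),\qquad \varphi_f(x)=\lim_{\eta\downarrow0}\frac1\pi\int f(y)\operatorname{Im}\varphi_{y+i\eta}(x)\,dy.\tag{2.3}$$
This is Krein's spectral shift formula for the change of $\operatorname{tr}f$ under the perturbation $x$, with $M$ in place of the resolvent. The case $r=1$ of Theorem 1 below says that, for a matched pair,
$$\Delta\langle\operatorname{tr}f(H)\rangle=\sum_e\int\varphi_f\,d\Delta\nu_e+O(\delta\zeta_k).$$

**Regular ensembles.** Take any simple $W$-regular graph on the $n$ sites. Keep each of its edges independently with probability $q\in(0,1]$, and put $D=qW$. On each retained edge $a<b$, the block $H_{ab}=H_{ba}^*$ is an independent copy of $\xi/\sqrt D$. All other blocks vanish. Here $\xi$ is a centered real or complex $d\times d$ matrix with a fixed law and
$$\langle\xi\xi^*\rangle=\langle\xi^*\xi\rangle=1.$$
This covers periodic band matrices in any dimension, sparse matrices and their block versions. The ensembles of [1] have $d=q=1$ and $W=n-1$.

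For integers $l\ge0$, let $R_l$ vanish outside $(-2,2)$ and put
$$R_l(y)=\frac{\cos 2l\theta}{\pi\sqrt{4-y^2}},\qquad y=2\cos\theta .$$
For $l\ge1$ these are the functions of [1], with $\int y^{2k}R_l=\binom{2k}{k-l}$. In a regular ensemble, $\varphi_f(x)$ is the sum of $\phi_f(s)$ over the singular values $s$ of the block $x_{ab}$, where
$$\phi_f(s)=\begin{cases}2\sum_{l\ge1}s^{2l}\int fR_l,&0\le s\le1,\\[2pt] f(s+s^{-1})+f(-s-s^{-1})-2\int fR_0-\phi_f(1/s),&s>1.\end{cases}\tag{2.4}$$
The points $\pm(s+s^{-1})$ are the usual outlier locations of a finite-rank perturbation.

We compare two regular ensembles with the same graph and the same $q$, under one of two conditions.

- **Condition $(\mathrm M_j)$**, for an integer $j\ge2$. Both $\xi$ and $\xi'$ have $2j$ finite moments. The joint moments of the real and imaginary parts of their entries agree through order $2j-1$.
- **Condition $(\mathrm T_\alpha)$**, for a real $\alpha>2$, with $j=\lceil\alpha/2\rceil$. Both $\xi$ and $\xi'$ are real scalars with even laws, and their moments agree through order $2j-2$. As $t\to\infty$, $t^\alpha\mathbb P(|\xi|>t)\to\tau$ and $t^\alpha\mathbb P(|\xi'|>t)\to\tau'$, with $\tau,\tau'\in[0,\infty)$.

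As $D\to\infty$, we shall obtain
$$\frac1n\Delta\langle\operatorname{tr}f(H)\rangle=\begin{cases}D^{1-j}\big(\Delta\langle\operatorname{tr}(\xi\xi^*)^j\rangle\int fR_j+o(1)\big)&\text{under }(\mathrm M_j),\\[2pt] D^{1-\alpha/2}\big(\Delta\tau\int fQ_\alpha+o(1)\big)&\text{under }(\mathrm T_\alpha),\ \alpha\ne2j,\end{cases}\tag{2.5}$$
where
$$Q_\alpha(y)=\begin{cases}-\dfrac{\alpha\cos(\alpha\arcsin(y/2))}{2\sin(\pi\alpha/2)\sqrt{4-y^2}},&|y|<2,\\[10pt] \dfrac{\alpha}{2\sqrt{y^2-4}}\Big(\dfrac{|y|+\sqrt{y^2-4}}2\Big)^{-\alpha},&|y|>2.\end{cases}\tag{2.6}$$

## 3. $r$-trace connected correlators

We write $\langle\cdots\rangle_c$ for the joint cumulant.

**Theorem 1.** Fix $r,k,d,\sigma$ and $\Lambda$. There are constants $C,N$, depending only on these parameters, such that for every $n$, every matched pair and all $f_1,\dots,f_r\in C_c^\infty(-\Lambda,\Lambda)$,
$$\Big|\Delta\big\langle\operatorname{tr}f_1(H)\cdots\operatorname{tr}f_r(H)\big\rangle_c-\sum_e\int\prod_{i=1}^r\varphi_{f_i}\,d\Delta\nu_e\Big|\le C\,\delta\,\zeta_k\prod_{i=1}^r\|f_i\|_{C^N}.\tag{3.1}$$

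The explicit sum is $O(\zeta_k)$, so $\delta$ is the gain over the general upper bound. The formula can also be summed over $r$, at finite coupling.

**Theorem 2.** For real $f\in C_c^\infty(\mathbb R)$ there is $C=C(f,k,d,\sigma)$ such that every matched pair satisfies
$$\Big|\Delta\log\big\langle e^{\operatorname{tr}f(H)}\big\rangle-\sum_e\int e^{\varphi_f}\,d\Delta\nu_e\Big|\le C\delta^{1/2}\zeta_k .$$

In the two corollaries the ensembles are regular, and $r\ge1$ and $f_i\in C_c^\infty(\mathbb R)$ are fixed. The limits are taken as $D\to\infty$, uniformly in $n$, $q$ and the graph. We abbreviate $\mathcal C_r=\langle\operatorname{tr}f_1(H)\cdots\operatorname{tr}f_r(H)\rangle_c$.

**Corollary 1 (integer steps).** Under $(\mathrm M_j)$,
$$\frac{D^{j-1}}n\,\Delta\mathcal C_r\longrightarrow 2^{r-1}\sum_{\substack{j_1+\dots+j_r=j\\ j_i\ge1}}\Delta\Big\langle\prod_{i=1}^r\operatorname{tr}(\xi\xi^*)^{j_i}\Big\rangle\prod_{i=1}^r\int f_iR_{j_i}.\tag{3.2}$$
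For the ensembles of [1], the $f_i$ may also be polynomials.

For scalar entries the moment factor is $\Delta\langle|\xi|^{2j}\rangle$. Taking $D=n-1$ and $f_i(y)=y^{m_i}$ gives the main formula of [1].

**Corollary 2 (steps produced by tails).** Assume $(\mathrm T_\alpha)$. Let $\tilde g$ be the function $g=\prod_i\phi_{f_i}$ minus its Taylor polynomial of degree $2j-2$ at $0$. If $\alpha<2j$, then
$$\frac{D^{\alpha/2-1}}n\,\Delta\mathcal C_r\longrightarrow\frac{\alpha\,\Delta\tau}2\int_0^\infty\tilde g(s)\,s^{-1-\alpha}\,ds.\tag{3.3}$$
If $\alpha=2j$, then
$$\frac{D^{j-1}}{n\log D}\,\Delta\mathcal C_r\longrightarrow 2^{r-1}j\,\Delta\tau\sum_{\substack{j_1+\dots+j_r=j\\ j_i\ge1}}\prod_{i=1}^r\int f_iR_{j_i}.\tag{3.4}$$

## 4. Conclusions

We compare the results with what was known.

- In [1] the matrix is a full Wigner matrix and a step has size $1/n$. Corollary 1 covers the four further classes proposed there. A step has size $1/D$, with no relation between $D$ and $n$. Theorem 1 also allows a non-zero mean, non-identical laws and a limiting density other than the semicircle.

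- The formal density formulas of [1] hold at leading order when tested against products of smooth compactly supported functions. Only $2j$ moments are needed. By (3.4), this number cannot be lowered.

- The variance of a resolvent trace in [11] has the scale $n^{2-\alpha/2}$, for $2<\alpha<4$. Corollary 2 treats differences of correlators for all $r$, all $\alpha>2$ and all regular geometries. The limit (3.2) vanishes for $r>j$, whereas (3.3) in general does not.

- The estimates of [12] allow more general dependence, and are upper bounds. Theorem 1 gives the leading term for every connected correlator.

We do not reach the mesoscopic range of [8], and we do not claim that the gain $\delta$ is optimal. For Wigner matrices with four moments it is $O(n^{-1/2})$, while for single traces of powers the relative remainder in [1] is $O(1/n)$.

## 5. Supporting information: index and conventions

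The appendices contain:

A) The resolvent and the response to one block

B) Decoupling of an edge from the traces

C) Proof of Theorems 1 and 2

D) Evaluation for regular ensembles

Several ingredients are borrowed. The interpolation in Appendix C is a form of Lindeberg's method. The stability argument in Lemma 1 is that of Haagerup and Thorbjørnsen [14]. Covariance formulas based on resampling appear in [15], and the iteration of a covariance formula to obtain cumulants appears in [16]. Factorizations through rows, diagonals and columns are standard in operator space theory [17]. The new step is Lemma 4.

Fix $0<\eta\le1$. Spectral parameters satisfy $|z|\le\Lambda+2$ and $|\operatorname{Im}z|\ge\eta$. We write $x\lesssim y$ for $x\le C\eta^{-C}y$, where $C$ depends only on the parameters in the theorem being proved. Edges with $s_e=0$ are discarded. We put
$$G=(H-z)^{-1},\qquad G_e=(H-X_e-z)^{-1},\qquad \chi_e=\mathbf 1\{\|X_e\|\le2\sqrt{s_e}\}.$$
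Chebyshev's inequality gives $p_e:=\langle\chi_e\rangle\ge3/4$. By (H) and Cauchy–Schwarz,
$$\sum_{e\ni a}\big\langle\min(\|X_e\|^2,\|X_e\|^3)\big\rangle\le\sigma\delta.\tag{5.1}$$

We use two known facts.

*The Dyson equation.* If $z$ in (2.2) is replaced by a matrix $Z$ with $\operatorname{Im}Z>0$, there is still exactly one solution with positive imaginary part [13]. It is the conditional expectation of $(H_{\rm free}-Z)^{-1}$, where $H_{\rm free}$ is a self-adjoint matrix-valued semicircular element [14]. Hence $M$ is analytic, $\|M(z)\|\le1/\eta$, and
$$\|M(Z)-M(z)\|\le2\eta^{-2}\|Z-z\|\qquad\text{if }\operatorname{Im}z\ge\eta,\ \|Z-z\|\le\eta/2.\tag{5.2}$$

*The Helffer–Sjöstrand formula.* A function $f\in C_c^\infty(-\Lambda,\Lambda)$ has an extension $\tilde f$, supported in $[-\Lambda,\Lambda]+i[-1,1]$, such that
$$f(y)=\frac1\pi\int\frac{\bar\partial\tilde f(z)}{y-z}\,d^2z,\qquad|\bar\partial\tilde f(z)|\le C_N\|f\|_{C^N}|\operatorname{Im}z|^{N-1}.\tag{5.3}$$
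Lemma 2 shows that the analytic function $z\mapsto\varphi_z(x)$ grows at most polynomially near the real axis. It therefore has distributional boundary values [18, Theorem 3.1.11]. So the limit in (2.3) exists, and Stokes' formula gives $\varphi_f=\pi^{-1}\int\bar\partial\tilde f(z)\varphi_z\,d^2z$ for large $N$.

## Appendix A: The resolvent and the response to one block

By conjugation we may take $\operatorname{Im}z>0$ in this appendix.

**Lemma 1.** For deterministic unit vectors $u,v$,
$$\langle|u^*(G-M)v|^2\rangle\lesssim\delta^2,\qquad\langle\|P_e(G_e-M)P_e\|^2\rangle\lesssim\delta^2.$$

*Proof.* The second bound follows from the first, because $P_e$ has rank at most $2d$ and $\|G_e-G\|\lesssim\|X_e\|$.

When $\chi_e=1$, the identity $G_e=G+G_eX_eG$ gives $\|P_eG_ev\|\lesssim\|P_eGv\|$. Since $\chi_e$ is independent of $G_e$, we may insert $\chi_e/p_e$ in the expectation. For all $\beta_e\ge0$ this gives
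$$\sum_e\beta_e\langle\|P_eG_ev\|^2\rangle\lesssim\Big\|\sum_e\beta_eP_e\Big\|=\max_a\sum_{e\ni a}\beta_e.\tag{A.1}$$
Also, with $\mathcal R_e=(G_e-G)X_eG_e$,
$$G-G_e=-G_eX_eG_e+\mathcal R_e,\qquad\|\mathcal R_ev\|\lesssim\min(\|X_e\|,\|X_e\|^2)\,\|P_eG_ev\|.\tag{A.2}$$

*The variance.* By the Efron–Stein inequality, the variance of $u^*Gv$ is at most $\sum_e\langle|u^*(G-G_e)v|^2\rangle$. The terms $\mathcal R_e$ contribute $\lesssim\delta^2$, by (A.1) and (H).

In $\langle|u^*G_eX_eG_ev|^2\rangle$, replace $X_e$ by an independent copy $\tilde X_e$ and insert $\chi_e/p_e$. When $\chi_e=1$ and $e=\{a,b\}$,
$$|u^*G_e\tilde X_eG_ev|\lesssim\|\tilde X_e\|\big(\|\Pi_aG^*u\|\|\Pi_bGv\|+\|\Pi_bG^*u\|\|\Pi_aGv\|+\delta\|P_eGv\|\big).$$
Square and sum over $e$, using $s_e\le\delta^2$ for the first two terms and $\sum_{e\ni a}s_e\le\sigma^2$ for the third. The variance is thus $\lesssim\delta^2$. With $g=\langle G\rangle$, it follows that $\langle\|P_e(G_e-g)P_e\|^2\rangle\lesssim\delta^2$.

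*The mean.* Put $\mathcal S_e[B]=\int xBx\,d\nu_e(x)$. Averaging $(H-z)G=1$ and using (A.2), we get $(A-z-\mathcal S[g])g=1+\mathcal E$, where
$$\mathcal E=\sum_e\big\langle\mathcal S_e[G_e-g]G_e+\mathcal S_e[g](G_e-G)-X_e\mathcal R_e\big\rangle .$$
Note that $\mathcal S_e[B]=P_e\mathcal S_e[P_eBP_e]P_e$ and $G_e-G=GX_eG_e$. The contribution of $e$ to $|u^*\mathcal Ev|$ is therefore
$$\lesssim\beta_e\|P_eu\|\,\langle\|P_eG_ev\|^2\rangle^{1/2},\qquad \beta_e=\delta s_e+\langle\min(\|X_e\|^2,\|X_e\|^3)\rangle.$$
Cauchy–Schwarz, (A.1) and (5.1) give $\|\mathcal E\|\lesssim\delta$.

Let $B=(A-z-\mathcal S[g])^{-1}$. Then $\operatorname{Im}B>0$, $\|B\|\le1/\eta$ and $g=B+B\mathcal E$. So $B$ solves the Dyson equation at $Z=z+\mathcal S[B\mathcal E]$. If $\|Z-z\|\le\eta/2$, uniqueness and (5.2) give $\|g-M\|\lesssim\delta$. Otherwise $1\lesssim\delta$, and the same bound is trivial. ∎

We next recall spectral averaging [19]. Let $B$ be real symmetric, let $v$ be a real unit vector, and put $G_t=(B+tvv^T-z)^{-1}$. Then
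$$\operatorname{tr}G_\lambda-\operatorname{tr}G_0=-\int_0^\lambda(v^TG_t)(G_tv)\,dt,\qquad\int_{\mathbb R}\|G_tv\|^2dt=\frac\pi{|\operatorname{Im}z|}.\tag{A.3}$$
The second identity follows from $v^TG_tv=(t+1/v^TG_0v)^{-1}$ and $\operatorname{Im}v^TG_tv=\operatorname{Im}z\,\|G_tv\|^2$.

For $x\in\mathbb V_e$, define the random response
$$\Phi_z(x)=\operatorname{tr}(H-X_e+x-z)^{-1}-\operatorname{tr}G_e(z).$$
Let $\Theta_e(z)$ be the mean of $\|P_e(G_e-M)P_e\|$ over the circle of center $z$ and radius $\eta/2$.

**Lemma 2.** For every realization, with norms taken over all of $\mathbb V_e$,
$$\|\Phi_z\|_{C^k}+\|\varphi_z\|_{C^k}\lesssim1,\qquad\|\Phi_z-\varphi_z\|_{C^k}\lesssim\Theta_e(z).$$

*Proof.* Elements of $\mathbb V_e$ have rank at most $2d$. So (A.3) bounds $\Phi_z$, and direct differentiation bounds its derivatives.

Let $\gamma$ be the compression of either $G_e$ or $M$ to the range of $P_e$. Both matrices $B=G_e,M$ satisfy $\operatorname{Im}B\ge\eta B^*B>0$. Hence $\gamma$ is invertible and $\operatorname{Im}\gamma\ge\eta\gamma^*\gamma$. Thus $\Sigma=\gamma^{-1}$ has $\operatorname{Im}\Sigma\le-\eta$, and $\|(\Sigma+x)^{-1}\|\le1/\eta$ for all $x$. The corresponding response is
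$$-\partial_z\log\det(1+x\gamma)=\operatorname{tr}\big[(\partial_z\Sigma)\big(\Sigma^{-1}-(\Sigma+x)^{-1}\big)\big].\tag{A.4}$$

For a unit vector $v$ in the range of $P_e$, (2.2) and (H) give
$$1\le\|(M^{-1})^*v\|\,\|Mv\|\le(2\sigma+|z|+\sigma^2/\eta)\|Mv\|.$$
Hence $1\lesssim\operatorname{Im}v^*Mv$. In the case of $M$ we conclude that $\|\Sigma\|+\|\partial_z\Sigma\|\lesssim1$, and (A.4) gives $\|\varphi_z\|_{C^k}\lesssim1$.

By Cauchy's formula, the two versions of $(\gamma,\partial_z\gamma)$ differ by $\lesssim\Theta_e$. If $\Theta_e\le\eta^{C}/C$ with $C$ large, the two versions of $(\Sigma,\partial_z\Sigma)$ also differ by $\lesssim\Theta_e$. Then (A.4) and the resolvent identity give the second bound, uniformly in $x$. For larger $\Theta_e$, the second bound follows from the first. ∎

## Appendix B: Decoupling of an edge from the traces

Until the last paragraph of this appendix, each $\nu_e$ has a finite support $\Omega_e$. No constant depends on these supports. All functions are defined on $\Omega=\prod_e\Omega_e$.

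A *substitution* $\omega$ sets some coordinates to fixed values in their supports, and turns a function $F$ into $F^\omega$. A *move* $\kappa=(e,x)$ is the substitution $X_e=x$. For a move, put
$$\nu_\kappa=\nu_e(\{x\}),\qquad t_\kappa=\|x\|+\sqrt{s_e},\qquad w_\kappa=\min(1,t_\kappa),$$
$$V_\kappa=\chi_e\,(x-X_e),\qquad\nabla_\kappa F=\chi_e\,(F^\kappa-F).$$
Then $\|V_\kappa\|\le2t_\kappa$. By (H) and (5.1),
$$\sum_x\nu_{e,x}w_{e,x}\le\min(1,2\sqrt{s_e})\le2\delta,\qquad\Big\|\sum_\kappa\nu_\kappa w_\kappa t_\kappa^2P_e\Big\|\lesssim\delta.\tag{B.1}$$

### B.1 Factorized functions

A rectangular matrix-valued function on $\Omega$, of any dimensions, is *elementary* if it has one of two forms.

1. It depends on at most one coordinate $X_e$.
2. It is $\mathbf GB$ or $B\mathbf G$, where $B$ is constant and
$$\mathbf G=\bigoplus_i\Big(A_i+\sum_{e\in E_i}X_e-z_i\Big)^{-1}.\tag{B.2}$$
Here the direct sum is finite, the $A_i$ are arbitrary real symmetric matrices, the $E_i$ are sets of edges, and $|\operatorname{Im}z_i|\ge\eta$.

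A *letter* is a finite direct sum of elementary functions whose norm is at most $1$ everywhere on $\Omega$. In the second form no bound is imposed on $B$ itself. For a number $\rho>0$, we write
$$F\preceq\rho$$
if $F=\rho'Y_1\cdots Y_\ell$ with letters $Y_i$, length $\ell\le C$, and $|\rho'|\lesssim\rho$. This implies $\sup\|F\|\lesssim\rho$. For families, the constants are understood to be uniform.

The relation is preserved by substitution and transposition, and the bounds multiply under products. If all $F_i\preceq\rho$, then $\bigoplus_iF_i\preceq\rho$, whatever the number of terms. Indeed, one pads the products with identities and takes direct sums letter by letter. In particular, the product rule also applies to a scalar function times a matrix function.

Let $F_i\preceq1$ and let $B_i,B_i'$ be constant. Writing the sum as a row, times a direct sum, times a column, we get
$$\sum_iB_iF_iB_i'\preceq\Big\|\sum_iB_iB_i^*\Big\|^{1/2}\Big\|\sum_iB_i'^*B_i'\Big\|^{1/2}.\tag{B.3}$$
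This remains true, with suprema on the right, if all $B_i,B'_i$ depend on one and the same coordinate. For numbers $\lambda_i$, special cases are
$$\sum_i\lambda_iF_i\preceq\sum_i|\lambda_i|,\qquad\sum_i\lambda_iP_{e_i}F_iP_{e_i}\preceq\Big\|\sum_i|\lambda_i|P_{e_i}\Big\|,\qquad\operatorname{tr}(P_eF_i)\preceq1.\tag{B.4}$$
Each rule increases the length by a bounded amount, and the rules will be nested a bounded number of times.

**Lemma 3.** Let $Z=\operatorname{tr}G(z)$, and let $Z^{e,x}$ be its value when $X_e$ is set to an arbitrary $x\in\mathbb V_e$. Then $Z^{e,x}-Z\preceq1$. For every move,
$$\nabla_\kappa Z\preceq w_\kappa,\qquad\nabla_\kappa Z+\operatorname{tr}(V_\kappa G^2)\preceq t_\kappa w_\kappa.$$

*Proof.* Fix $x,y\in\mathbb V_e$. Diagonalizing $x-y$, we pass from $Z^{e,y}$ to $Z^{e,x}$ by at most $2d$ steps of the form (A.3), with $|\lambda|\le\|x-y\|$.

Since $\Omega$ is finite, Carathéodory's theorem gives a finite quadrature rule on the interval between $0$ and $\lambda$, with nodes $t_i$ and weights $\mu_i>0$, which is exact for $v^TG_t^2v$ and $\|G_tv\|^2$ at every point of $\Omega$. The column $Y=(\sqrt{\mu_i}\,G_{t_i}v)_i$ is elementary. By (A.3), the step equals $\pm Y^TY$, and $\sup\|Y\|^2\lesssim\min(1,|\lambda|)$. Thus
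$$Z^{e,x}-Z^{e,y}\preceq\min(1,\|x-y\|).$$
Apply (B.3) with $B_y=B'_y=\mathbf 1\{X_e=y\}$. Summing over all $y\in\Omega_e$ gives the first claim. Summing over $\|y\|\le2\sqrt{s_e}$ gives the second.

For $t_\kappa\ge1$, the third claim follows from the second and $\operatorname{tr}(V_\kappa G^2)\preceq t_\kappa$. For $t_\kappa<1$, its left side equals $\operatorname{tr}(V_\kappa G^\kappa V_\kappa G^2)\preceq t_\kappa^2$. ∎

### B.2 Summation over all moves

A family of scalar functions $\psi_\kappa$ is *admissible* if $\psi_\kappa\preceq w_\kappa$ and
$$\psi_{e,x}=\beta_e\operatorname{tr}(xK)+\psi_e^0+\rho_{e,x}.\tag{B.5}$$
Here $K=K^T\preceq1$ does not depend on the move, $\beta_e$ is a function of $X_e$ with $|\beta_e|\le2$, $\psi^0_e$ does not depend on $x$, and $\rho_\kappa\preceq t_\kappa w_\kappa$. Define the centered family
$$c_{e,x}=\psi_{e,x}-\sum_y\nu_{e,y}\psi_{e,y}.\tag{B.6}$$
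By (B.1) and (B.4), $c_\kappa\preceq w_\kappa$.

**Lemma 4.** If the family $\psi$ is admissible and $L\preceq1$, then for every substitution $\omega$,
$$\sum_\kappa\nu_\kappa c_\kappa(\nabla_\kappa L)^\omega\preceq\delta.\tag{B.7}$$

*Proof.* We first prove two statements for a letter $Y$.

(a) The block row and the block column with entries $\sqrt{\nu_\kappa w_\kappa}\,\nabla_\kappa Y$ are both $\preceq\delta^{1/2}$.

(b) The bound (B.7) holds for $L=Y$.

Both statements pass to direct sums, up to constant permutation matrices. So we may assume that $Y$ is elementary.

Suppose $Y$ depends only on $X_e$. Only the moves on $e$ contribute, and the row and column are themselves functions of $X_e$. Then (a) and (b) follow from the first bound in (B.1).

By transposition, it remains to treat $Y=\mathbf GB$. With the notation of (B.2), put $\mathbf V_\kappa=\bigoplus_i\mathbf 1\{e\in E_i\}V_\kappa$ and $\mathbf P_e=\bigoplus_iP_e$. The resolvent identity gives
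$$\nabla_\kappa Y=-\mathbf G\mathbf V_\kappa Y^\kappa=-\mathbf G^\kappa\mathbf V_\kappa Y=-\mathbf G\mathbf V_\kappa Y+\mathbf G\mathbf V_\kappa\mathbf G^\kappa\mathbf V_\kappa Y.\tag{B.8}$$
By the first form, the row in (a) is
$$-\mathbf G\cdot\operatorname{row}_\kappa\big(\sqrt{\nu_\kappa w_\kappa}\,t_\kappa\mathbf P_e\big)\cdot\bigoplus_\kappa t_\kappa^{-1}\mathbf V_\kappa Y^\kappa .$$
The middle factor is constant and has norm $\lesssim\delta^{1/2}$, by (B.1). The second form in (B.8) treats the column in the same way. This proves (a).

For (b) we use the last form in (B.8). The outer factors $\mathbf G^\omega$ and $Y^\omega$ do not depend on $\kappa$. By (B.3) and (B.1),
$$\sum_\kappa\nu_\kappa c_\kappa(\mathbf V_\kappa\mathbf G^\kappa\mathbf V_\kappa)^\omega\preceq\delta.$$
It remains to bound $\sum_\kappa\nu_\kappa c_\kappa\mathbf V_\kappa^\omega$. Both $c_{e,x}$ and $x$ have mean zero under $\nu_e$. So the $i$-th direct summand of this sum is
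$$\sum_{e\in E_i}\chi_e^\omega\sum_x\nu_{e,x}\big(\rho_{e,x}+\beta_e\operatorname{tr}(xK)\big)\,x .$$
The part containing $\rho$ is $\preceq\delta$, by (B.4) and (B.1).

Since $K$ is symmetric, the block $(a,b)$ of $\sum_x\nu_{e,x}\operatorname{tr}(xK)x$ is a linear function of the block $K_{ab}$, with coefficients bounded by $2s_e$. The other part is therefore a sum of $d^4$ terms $(1\otimes U)J(1\otimes U')$. Here $U,U'$ are $d\times d$ matrix units and
$$J=\sum_{a,b}s_{\{a,b\}}\gamma_{ab}\,\Pi_aK\Pi_b,$$
where $\gamma_{ab}$ is a function of $X_{\{a,b\}}$ with $|\gamma_{ab}|\le4$. Write
$$J=\sum_a\Pi_a(KF_a)S_a,\qquad F_a=\sum_b\gamma_{ab}\Pi_b,\qquad S_a=\sum_bs_{\{a,b\}}\Pi_b.$$
Each $F_a/4$ is a letter, and the $S_a$ are constant. Moreover
$$\Big\|\sum_aS_a^2\Big\|=\max_b\sum_as_{\{a,b\}}^2\le\sigma^2\delta^2.$$
So (B.3) gives $J\preceq\delta$. This proves (b).

Finally, let $L=Y_1\cdots Y_\ell$. Expand $L^\kappa$ according to the first and the last factor which is replaced by its difference. Since $\chi_e^2=\chi_e$,
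$$\nabla_\kappa L=\sum_iY_{<i}(\nabla_\kappa Y_i)Y_{>i}+\sum_{i<l}Y_{<i}(\nabla_\kappa Y_i)(Y_{i+1}\cdots Y_{l-1})^\kappa(\nabla_\kappa Y_l)Y_{>l},$$
where $Y_{<i}$ and $Y_{>i}$ are the products of the preceding and following letters. The first sum is handled by (b). In a term of the second, the sum over $\kappa$ in (B.7) is the product of the row of $Y_i$, the direct sum
$$\bigoplus_\kappa\frac{c_\kappa}{w_\kappa}\big((Y_{i+1}\cdots Y_{l-1})^\kappa\big)^\omega\preceq1,$$
and the column of $Y_l$, with $\omega$ applied to the row and the column. By (a), it is $\preceq\delta$. ∎

### B.3 Weighted averages

Let $\mathbb E_e$ be the average over $X_e$. For $0\le\lambda\le1$, put
$$T_\lambda=\prod_e\big(\lambda+(1-\lambda)\mathbb E_e\big).$$
This is a convex combination of substitutions. Let $T_\lambda^{(e)}$ be the same product without the factor $e$.

Let $\Psi$ take invertible values in a commutative algebra. Put $\psi_\kappa=\nabla_\kappa\Psi/\Psi$, define $c_\kappa$ by (B.6), and set
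$$\Gamma L=\int_0^1d\lambda\sum_\kappa\frac{\nu_\kappa\,c_\kappa\,T_\lambda\nabla_\kappa L}{p_e(\lambda+(1-\lambda)p_e)}.$$
We claim that
$$\langle\Psi L\rangle=\langle\Psi\rangle\langle L\rangle+\langle\Psi\,\Gamma L\rangle.\tag{B.9}$$

Indeed, $\Psi c_\kappa=\chi_e(\Psi^\kappa-\mathbb E_e\Psi)$. Since $c$ is centered, $\nabla_\kappa L$ can be replaced by $\chi_eL^\kappa$ in $\Gamma L$. When $\chi_e=1$,
$$T_\lambda(\chi_eL^\kappa)=(\lambda+(1-\lambda)p_e)\,(T_\lambda^{(e)}L)^\kappa.$$
The only remaining dependence on $X_e$ is the factor $\chi_e/p_e$, whose mean is $1$. Summing over $x$, we find
$$\langle\Psi\,\Gamma L\rangle=\int_0^1\sum_e\big\langle(\Psi-\mathbb E_e\Psi)\,T_\lambda^{(e)}L\big\rangle\,d\lambda=\int_0^1\frac d{d\lambda}\langle\Psi\,T_\lambda L\rangle\,d\lambda,$$
which is (B.9).

The denominators in $\Gamma$ lie in $[9/16,1]$. They can be absorbed in any admissible family with $|\beta_e|\le1$. The integral over $\lambda$ is a finite convex combination, again by Carathéodory's theorem. For such a family, Lemma 4 and (B.4) give
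$$L\preceq1\quad\Longrightarrow\quad\Gamma L\preceq\delta.\tag{B.10}$$

Write $\langle L\rangle_\Psi=\langle\Psi L\rangle/\langle\Psi\rangle$. Let $u_1,\dots,u_r$ be commuting variables with $u_i^2=0$. Bounds for polynomials in these variables refer to each of the $2^r$ coefficients.

**Lemma 5.** Assume (H), with arbitrary supports.

(i) If $\Psi=\prod_i(1+u_i\operatorname{tr}G(z_i))$, then, as functions of $x\in\mathbb V_e$,
$$\big\|\langle\Psi^{e,x}/\Psi\rangle_\Psi-\langle\Psi^{e,x}/\Psi\rangle\big\|_{C^k}\lesssim\delta.$$

(ii) Let $\Psi=e^{\operatorname{tr}f(H)}$ with real $f\in C_c^\infty(\mathbb R)$. Let $L$ be $\min(1,\|X_e\|)$, or the squared modulus of an entry of $G_e-M$. Then $|\langle L\rangle_\Psi-\langle L\rangle|\lesssim\delta$.

*Proof.* We first take finite supports.

(i) Put $Z_i=\operatorname{tr}G(z_i)$. Then $\psi_\kappa=\prod_i(1+u_i\nabla_\kappa Z_i)-1$. By Lemma 3, the coefficient of $u_i$ is admissible, with $K=-G(z_i)^2$ and $\beta_e=\chi_e$. The higher coefficients are $\preceq w_\kappa^2$, so they are admissible with $K=0$. There is no constant coefficient, and hence $\Gamma^{r+1}=0$. For $L\preceq1$, iteration of (B.9) and (B.10) gives
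$$|\langle L\rangle_\Psi-\langle L\rangle|=\Big|\sum_{l=1}^r\langle\Gamma^lL\rangle\Big|\lesssim\delta.$$

Take for $L$ any derivative of order at most $k$, in unit directions, of
$$\Psi^{e,x}/\Psi=\prod_i\big(1+u_i(Z_i^{e,x}-Z_i)\big).$$
The undifferentiated factors are $\preceq1$ by Lemma 3. The derivatives of $Z_i^{e,x}$ are bounded sums of terms $\pm\operatorname{tr}\big(v_1G^{e,x}\cdots v_l(G^{e,x})^2\big)$ with unit $v_1,\dots,v_l\in\mathbb V_e$. These are $\preceq1$ by (B.4). So $L\preceq1$ uniformly in $x$, which proves (i).

(ii) Lemma 3 and (5.3) give the pointwise bounds
$$|\nabla_\kappa\operatorname{tr}f(H)|\le Cw_\kappa,\qquad|\nabla_\kappa\operatorname{tr}f(H)-\operatorname{tr}(V_\kappa f'(H))|\le Ct_\kappa w_\kappa.$$
Here $\psi_\kappa=\exp(\nabla_\kappa\operatorname{tr}f(H))-1$. Fix $X^0\in\Omega$. The *constant* functions $\psi_\kappa(X^0)$ form an admissible family, with $K=f'(H(X^0))$ and $\beta_e=\chi_e(X^0)$. Both choices of $L$ are $\preceq1$. Apply (B.10) with this frozen family and evaluate at $X^0$. We get $|\Gamma L(X^0)|\lesssim\delta$ for the original $\Gamma$, uniformly in $X^0$. Since $\Psi>0$, (B.9) proves (ii).

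For general laws, replace each $X_e$ by its conditional expectations on increasing finite partitions which generate its $\sigma$-field. These are centered and converge to $X_e$ in $L^2$. They eventually satisfy (H) with $2\delta^2$ in the last inequality, which changes only the constants. For fixed $n$, $x$ and $M$, all functions averaged in (i) and (ii) are bounded and continuous. The estimates therefore pass to the limit. ∎

## Appendix C: Proof of Theorems 1 and 2

For $0\le\theta\le1$, give $X_e$ the law $\nu_e+\theta\Delta\nu_e$. All these ensembles satisfy (H) and have the same $M$. For either weight in Lemma 5, differentiation of the product measure gives
$$\frac d{d\theta}\log\langle\Psi\rangle=\sum_e\int h_e\,d\Delta\nu_e,\qquad h_e(x)=\frac{\langle\Psi^{e,x}\rangle}{\langle\Psi\rangle}=\Big\langle\frac{\Psi^{e,x}}\Psi\Big\rangle_\Psi.\tag{C.1}$$

*Proof of Theorem 1.* Take the weight of Lemma 5(i). The coefficient of $u_1\cdots u_r$ in $\log\langle\Psi\rangle$ is the joint cumulant of the traces $\operatorname{tr}G(z_i)$. Moreover
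$$\Psi^{e,x}/\Psi=\prod_i\big(1+u_i\Phi_{z_i}(x)-u_i\Phi_{z_i}(X_e)\big).$$
Since $\Phi_z(0)=0$, Lemma 2 gives $|\Phi_z(X_e)|\lesssim\min(1,\|X_e\|)$, whose mean is at most $\delta$. Lemmas 1 and 2 give $\langle\|\Phi_z-\varphi_z\|_{C^k}\rangle\lesssim\delta$. All factors have $C^k$ norm $\lesssim1$ for every realization. Together with Lemma 5(i), this yields
$$\Big\|h_e-\prod_i(1+u_i\varphi_{z_i})\Big\|_{C^k}\lesssim\delta,$$
uniformly in $e$ and $\theta$. Insert this in (C.1), integrate over $\theta$, and take the coefficient of $u_1\cdots u_r$:
$$\Big|\Delta\big\langle\operatorname{tr}G(z_1)\cdots\operatorname{tr}G(z_r)\big\rangle_c-\sum_e\int\prod_i\varphi_{z_i}\,d\Delta\nu_e\Big|\le C\eta^{-C}\delta\zeta_k.$$
When all $|\operatorname{Im}z_i|\le1$, we may take $\eta=\prod_i|\operatorname{Im}z_i|$. Multiply by $\prod_i\pi^{-1}\bar\partial\tilde f_i(z_i)$ and integrate, with $N>C+1$ in (5.3). Multilinearity of cumulants gives (3.1). ∎

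*Proof of Theorem 2.* Take $\Psi=e^{\operatorname{tr}f(H)}$ and put $\Phi_f=\pi^{-1}\int\bar\partial\tilde f(z)\Phi_z\,d^2z$. Then
$$h_e(x)=\langle e^{\Phi_f(x)-\Phi_f(X_e)}\rangle_\Psi,$$
and $\langle\cdot\rangle_\Psi$ is a probability average. Lemmas 1 and 5(ii), with Cauchy–Schwarz, give
$$\langle\Theta_e(z)\rangle_\Psi\lesssim\delta^{1/2},\qquad\langle\min(1,\|X_e\|)\rangle_\Psi\lesssim\delta.$$
By Lemma 2 and (5.3), $\Phi_f$ and $\varphi_f$ are uniformly bounded in $C^k$, and
$$\big\langle\|\Phi_f-\varphi_f\|_{C^k}+|\Phi_f(X_e)|\big\rangle_\Psi\le C\delta^{1/2}.$$
Hence $\|h_e-e^{\varphi_f}\|_{C^k}\le C\delta^{1/2}$. Integration of (C.1) completes the proof. ∎

## Appendix D: Evaluation for regular ensembles

A complex entry $x+iy$ can be replaced by the real block $\begin{pmatrix}x&-y\\y&x\end{pmatrix}$. This doubles every $\operatorname{tr}f(H)$ and every $\operatorname{tr}(\xi\xi^*)^l$, so it multiplies both sides of (3.2) by $2^r$. We may therefore assume that $\xi$ is real.

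For large $D$, a regular ensemble satisfies (H) with $\sigma^2=d$ and
$$\delta^2=\frac dD+\Big\langle\|\xi\|^2\min\Big(1,\frac{\|\xi\|^2}D\Big)\Big\rangle\longrightarrow0.$$
For a pair we take the larger of the two values. The graph has $nW/2$ edges, each retained with probability $q$. Identifying $x$ with its block $x_{ab}$, the explicit term of (3.1) becomes
$$\frac{nD}2\,\Delta\big\langle g(\xi/\sqrt D)\big\rangle,\qquad g=\prod_i\varphi_{f_i}.\tag{D.1}$$

### D.1 The response

Since $\mathcal S[1]=1$, we have $M=m(z)1$, where $m^2+zm+1=0$ and $|m|<1$. Thus $\varphi_z(x)$ is the sum, over the singular values $s$ of the block, of
$$\phi_z(s)=-\partial_z\log(1-s^2m^2).$$
For $s<1$ this equals $\sum_{l\ge1}s^{2l}\partial_z(m^{2l})/l$. The boundary value of $m$ is continuous, is real outside $[-2,2]$, and equals $-e^{-i\theta}$ at $y=2\cos\theta$, $0\le\theta\le\pi$. Therefore $\pi^{-1}\partial_y\operatorname{Im}m^{2l}=2lR_l$. This proves the first line of (2.4), with $s=1$ obtained by continuity.

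The second line follows from the identities
$$(1-s^2m^2)(1-s^{-2}m^2)=m^2\big(z^2-(s+s^{-1})^2\big),\qquad\frac{\partial_zm}m=\int\frac{R_0(y)}{y-z}\,dy.$$
In particular, $g$ does not depend on $n$, $q$ or the graph. By Lemma 2 and (5.3), its derivatives of each order are bounded.

### D.2 Proof of Corollary 1

Since $\Delta\nu_e$ carries the factor $q$, (2.1) gives $\zeta_{2j}\le CnD^{1-j}$. The error in (3.1) is therefore $o(nD^{1-j})$.

By (2.4), the Taylor term of degree $2j$ of $g$ is
$$2^r\sum_{j_1+\dots+j_r=j,\ j_i\ge1}\ \prod_i\operatorname{tr}(xx^T)^{j_i}\int f_iR_{j_i}.$$
The lower terms cancel in (D.1). The remainder is at most $C\|x\|^{2j}\min(1,\|x\|)$, and contributes $o(nD^{1-j})$ by dominated convergence. This proves (3.2).

For the ensembles of [1], $\mathbb P(\|H\|>3)$ decays faster than every power of $n$. This follows from eigenvalue rigidity [20, Theorem 2.9], whose hypotheses allow a zero diagonal. Each moment of a polynomial trace grows at most polynomially in $n$. By Cauchy–Schwarz, multiplying the polynomials by a smooth cutoff equal to $1$ on $[-3,3]$ changes the cumulants by less than any power of $1/n$. So (3.2) holds for polynomials as well. ∎

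### D.3 Proof of Corollary 2 and of (2.5)

The laws are even, so only the even part of $h$ contributes to $\zeta_{2j}$. Its Taylor polynomial of degree $2j-2$ cancels, and the remainder is at most $C\min(|s|^{2j-2},|s|^{2j})$. The tail bound $\mathbb P(|\xi|>t)\le Ct^{-\alpha}$, and the same bound for $\xi'$, give
$$\zeta_{2j}\le CnD^{1-\alpha/2}\quad(\alpha<2j),\qquad\zeta_{2j}\le CnD^{1-j}\log D\quad(\alpha=2j).$$
Since $\delta\to0$, it remains to evaluate (D.1), where $g$ may be replaced by $\tilde g$.

Let $\alpha<2j$. We have $|\tilde g'(s)|\le C\min(s^{2j-3},s^{2j-1})$. Dominated convergence gives
$$D^{\alpha/2}\big\langle\tilde g(|\xi|/\sqrt D)\big\rangle=\int_0^\infty\tilde g'(s)\,D^{\alpha/2}\,\mathbb P(|\xi|>s\sqrt D)\,ds\longrightarrow\tau\int_0^\infty\tilde g'(s)s^{-\alpha}ds.$$
An integration by parts yields (3.3).

Let $\alpha=2j$, and let $g_{2j}$ be the coefficient of $s^{2j}$ in $g$. Splitting at $|\xi|=\sqrt D$ gives
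$$\big\langle\tilde g(|\xi|/\sqrt D)\big\rangle=g_{2j}D^{-j}\big\langle\xi^{2j}\mathbf 1\{|\xi|\le\sqrt D\}\big\rangle+O(D^{-j}).$$
The truncated moment equals $(j\tau+o(1))\log D$. This yields (3.4). ∎

The first line of (2.5) is (3.2) with $r=1$. For the second line, let $2j-2<\alpha<2j$ and $\operatorname{Re}w>0$. Then
$$\int_0^\infty\Big[\log(1+s^2w^2)+\sum_{l=1}^{j-1}\frac{(-s^2w^2)^l}l\Big]\frac{ds}{s^{1+\alpha}}=\frac{\pi w^\alpha}{\alpha\sin(\pi\alpha/2)}.$$
For $w>0$ this is a Beta integral after $j$ integrations by parts in the variable $s^2$, and the general case follows by analytic continuation. Take $w=-im(z)$ with $\operatorname{Im}z>0$, and differentiate in $z$. With the tilde again denoting subtraction of the Taylor polynomial,
$$\frac\alpha2\int_0^\infty\tilde\phi_z(s)\,s^{-1-\alpha}ds=-\frac\pi{2\sin(\pi\alpha/2)}\,\partial_z(-im)^\alpha.$$
Lemma 2 allows us to exchange the $s$ integral with the Helffer–Sjöstrand integral. The limiting density is therefore
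$$-\frac{\partial_y\operatorname{Im}(-im(y+i0))^\alpha}{2\sin(\pi\alpha/2)}.$$
For $|y|<2$ we have $-im=e^{i\arcsin(y/2)}$. For $|y|>2$ we have $-im=2i\operatorname{sgn}(y)/(|y|+\sqrt{y^2-4})$. The boundary value is continuous at $\pm2$, so no atoms arise. Differentiation gives (2.6).

## References

[1] G. M. Cicuta and M. Pernici, *Incremental universality of Wigner random matrices*, arXiv preprint (May 2025).

[2] A. Khorunzhy, B. Khoruzhenko and L. Pastur, *Asymptotic properties of large random matrices with independent entries*, J. Math. Phys. **37** (1996) 5033.

[3] J. D'Anna and A. Zee, *Correlations between eigenvalues of large random matrices with independent entries*, Phys. Rev. E **53** (1996) 1399.

[4] N. Enriquez and L. Ménard, *Asymptotic expansion of the expected spectral measure of Wigner matrices*, Electron. Commun. Probab. **21** (2016).

[5] J. A. Mingo and D. Muñoz George, *Asymptotic limit of cumulants and higher order free cumulants of complex Wigner matrices*, arXiv:2407.17608.

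[6] Z. Bao and D. Muñoz George, *Ultra high order cumulants and quantitative CLT for polynomials in random matrices*, arXiv:2411.11341.

[7] B. Collins and M. Nagatsu, *Smooth multi-trace statistics of classical ensembles: large N expansions, cumulants, and matrix integrals*, arXiv:2602.04614.

[8] L. Erdős and O. Kolupaiev, *Beyond normal fluctuations in local laws for Wigner matrices*, arXiv:2609.03924.

[9] A. Khorunzhy and W. Kirsch, *On asymptotic expansions and scales of spectral universality in band random matrix ensembles*, arXiv:math/0003106.

[10] S. Ayadi and O. Khorunzhiy, *Asymptotic properties of resolvents of large dilute Wigner matrices*, arXiv:0904.2689.

[11] F. Benaych-Georges and A. Maltsev, *Fluctuations of linear statistics of half-heavy-tailed random matrices*, arXiv:1410.5624.

[12] T. Brailovskaya and R. van Handel, *Universality and sharp matrix concentration inequalities*, arXiv:2201.05142.

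[13] J. W. Helton, R. Rashidi Far and R. Speicher, *Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints*, Int. Math. Res. Not. (2007).

[14] U. Haagerup and S. Thorbjørnsen, *A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group*, Ann. of Math. **162** (2005) 711.

[15] S. Chatterjee, *A new method of normal approximation*, Ann. Probab. **36** (2008) 1584.

[16] I. Nourdin and G. Peccati, *Cumulants on the Wiener space*, J. Funct. Anal. **258** (2010) 3775.

[17] G. Pisier, *Introduction to Operator Space Theory*, Cambridge Univ. Press, 2003.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[19] B. Simon and T. Wolff, *Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians*, Comm. Pure Appl. Math. **39** (1986) 75.

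[20] F. Benaych-Georges and A. Knowles, *Lectures on the local semicircle law for Wigner matrices*, arXiv:1601.04055.
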